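# Distribution of the time at which $N$ vicious walkers with free end-points reach their maximal height

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Brownian motions which start from the origin, are conditioned not to meet during a unit time, and have free end-points. Their drifts may alternate between two arbitrary values. For every $N$ we express the joint density of the maximal height $M$ and of its time $\tau_M$ in terms of Pfaffians. To our knowledge it was previously known only for $N\le2$. For drifts proportional to $N^{1/6}$, zero drift included, we then prove that the rescaled pair $(M,\tau_M)$ converges in total variation as $N\to\infty$. The limits form a two-parameter family of laws, whose densities we give through Fredholm determinants with explicit scalar kernels.

## I. Introduction and Motivations

The time at which a Brownian motion reaches its maximum obeys Lévy's arcsine law. Exact results of this kind are rare for strongly correlated systems. One of the few models where they can be obtained is that of vicious walkers, i.e. Brownian motions conditioned not to meet. There the time of the maximum also describes the end-point of an optimal directed polymer in a random medium.

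Here we study $N$ such walkers $x_1(\tau)<\dots<x_N(\tau)$, $0<\tau\le1$, which start from the origin and have free end-points. Before the conditioning, the top walker has drift $-c$, the next one $+c$, and so on alternately. We set
$$M=\max_{0\le\tau\le1}\,[x_N(\tau)+\theta(1-\tau)]\tag{1}$$
and denote by $\tau_M$ the time of this maximum. The case $c=\theta=0$ is the "star" configuration. In general $M-\theta$ is the maximal height when a common drift $-\theta$ is added, so $(c,\theta)\in\mathbb R^2$ covers all drifts which alternate between two values.

Rambeau and Schehr [1] computed the joint density of $(M,\tau_M)$ for any number of non-intersecting bridges or excursions, but for stars only when $N=2$. Later work on the joint law has concerned pinned end-points. Schehr [2] analysed the large $N$ limit. Moreno Flores, Quastel and Remenik [3] found the joint law of the maximum of the Airy$_2$ process minus a parabola and of its position, and Baik, Liechty and Schehr [4] showed that the two answers agree. Nguyen and Remenik [5] obtained Fredholm determinant formulas for bridges, excursions and reflected bridges, and proved convergence in distribution to the law of [3]. For driftless stars, the distribution of $M$ alone was studied by Izumi and Katori [6].

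Free end-points lead to a different limit. A star crosses over from unitary to orthogonal random matrix statistics in a window $1-\tau\sim N^{-1/3}$ [7,8], and we will see that the maximum lies in this window. Moreover, avoiding walkers with alternating drifts describe the boundary behaviour of the half-space Airy line ensembles of Dimitrov and Yang [9]. Our problem is thus the natural counterpart of [1–5] for a polymer next to an attractive or repulsive wall. For such a polymer started at the wall, the law of the optimal energy is known [10,11], and the end-point has been described in the bound phase [11]. We know of no formula for the end-point in the critical window.

We prove two results. Theorem 1 gives the joint density of $(M,\tau_M)$ for all $N$, $c$ and $\theta$. Theorem 2 gives its large $N$ limit, in total variation, when $c$ and $\theta$ are arbitrary fixed multiples of $N^{1/6}$. The relation with half-space polymers is a motivation only: we neither use nor prove it.

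Section II treats finite $N$, Section III the large $N$ limit, and Section IV concludes. The lemmas on Hermite functions and a tail estimate are proved in the appendices.

## II. Distribution of the position of the maximum for $N$ walkers

### A. Notation

We write $p_t(y)=(2\pi t)^{-1/2}e^{-y^2/2t}$, $\sigma=1-\tau$ and $\langle f,g\rangle=\int_{\mathbb R}fg$. The common starting point requires a regularization, as in [1]. We start the walkers from $a_1<\dots<a_N$ and let $\mathbf a\to0$ at the end.

By the Cameron–Martin formula, the drifts amount to weighting driftless walkers with end-points $\mathbf y$ by
$$w_c(\mathbf y)=e^{-c(y_N-y_{N-1}+\dots\pm y_1)}.$$
For $N$ functions $g_j$ we put
$$S_c[g]=\int_{y_1<\dots<y_N}w_c(\mathbf y)\,\det[g_j(y_l)]\,d\mathbf y .$$

### B. One walker

Let $f$ be a linear combination of derivatives of translates of $p_1$, and let $f^{(\tau)}$ be obtained by replacing $p_1$ with $p_\tau$. For $m\in\mathbb R$ and $0<\tau<1$ define
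$$u(f)=-\big[(\partial+\theta)f^{(\tau)}\big](m-\theta\sigma),\qquad \eta(y)=\frac{2(m-y)}{\sigma}\,p_\sigma(m-y-\theta\sigma)\,\mathbf 1_{y<m},$$
$$E_\varepsilon f(y)=\mathbf 1_{y\ge m}f(y)+\mathbf 1_{y<m}\,e^{2\theta(m-y)}f(2m-y)-\varepsilon\,u(f)\,\eta(y).\tag{2}$$

Take one driftless walker started at $a$, let $m>a+\theta$, and put $f_a=p_1(\cdot-a)$. The process in (1) is a Brownian motion with drift $-\theta$ started at $a+\theta$, and its Cameron–Martin factor is $e^{-\theta(y-a-\theta)-\theta^2/2}$. The reflection principle gives
$$\mathbb P(M\le m,\ x(1)\in dy)=(f_a-E_0f_a)(y)\,dy.\tag{3}$$
By the classical joint law of the maximum, its time and the end-point [12], the density of $(M,\tau_M,x(1))$ at $(m,\tau,y)$, with $y<m$, is
$$2\,\frac{m-\theta-a}{\tau}p_\tau(m-\theta-a)\,\frac{m-y}{\sigma}p_\sigma(m-y)\,e^{-\theta(y-a-\theta)-\theta^2/2}=u(f_a)\,\eta(y).\tag{4}$$

### C. From one walker to $N$ walkers

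For $N$ independent driftless walkers, define $(M,\tau_M)$ from the upper envelope $\max_ix_i(\tau)$. The envelope is unchanged when two paths are exchanged after the first collision. The Karlin–McGregor argument [13] therefore gives, for any bounded function $\Phi$ of $(M,\tau_M)$ and ordered $\mathbf y$,
$$\mathbb E[\Phi;\ \text{no collision},\ \mathbf x(1)\in d\mathbf y]=\sum_{\pi}\operatorname{sgn}(\pi)\,\mathbb E[\Phi;\ x_i(1)\in dy_{\pi(i)}\ \forall i].$$

Almost surely exactly one walker attains the maximum. It contributes (4), and each of the others contributes (3). The joint density of $(M,\tau_M,\mathbf x(1))$ on the event of no collision is thus the coefficient of $\varepsilon$ in $\det[(f_{a_i}-E_\varepsilon f_{a_i})(y_l)]$. This determinant is affine in $\varepsilon$, because $\varepsilon$ multiplies a matrix of rank one.

Let $F^{\mathbf a}$ be the distribution function of $M$ in the conditioned system, and $P^{\mathbf a}$ the joint density of $(M,\tau_M)$. For $m>a_N+\theta$ we obtain
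$$F^{\mathbf a}(m)+\varepsilon P^{\mathbf a}(m,\tau)=\frac{S_c[f_{a_i}-E_\varepsilon f_{a_i}]}{S_c[f_{a_i}]}.\tag{5}$$

Now divide numerator and denominator by $\prod_{i<j}(a_j-a_i)$. The rows become divided differences in $a$, which converge to derivatives at $a=0$ in $L^1(e^{|cy|}dy)$. The derivatives $\partial^jp_1$, $0\le j<N$, span
$$\mathcal W_N=\{q(y)e^{-y^2/2}:\ q\text{ a polynomial of degree}<N\}.$$
The limiting denominator is not zero, since its integrand has constant sign. Hence $F^{\mathbf a}\to F_N$ and $P^{\mathbf a}\to P_N$ pointwise for $m>\theta$, where the limits are given by (5) with a basis of $\mathcal W_N$ in place of the $f_{a_i}$.

No mass is lost in this limit. For $m$ in a compact subset of $(\theta,\infty)$ and small $a$, the $a$-derivatives of $u(f_a)$ are bounded uniformly in $\tau$, and $\int e^{|cy|}\eta\le C\sigma^{-1/2}$. Dominated convergence gives $\int_{m_1}^{m_2}\!\int_0^1P_N=F_N(m_2)-F_N(m_1)$. As $m\to\infty$ we have $E_0f\to0$, so $F_N\to1$. As $m\downarrow\theta$, the row
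$$p_1-E_0p_1=p_1(y)\big(1-e^{-2(m-\theta)(m-y)}\big)\mathbf 1_{y<m}$$
tends to zero, so $F_N\to0$. Thus $P_N$ is a probability density, and Scheffé's lemma shows that $P^{\mathbf a}\to P_N$ in $L^1$.

### D. Pfaffian formula

Define a skew-symmetric matrix and a vector by
$$(A_c)_{jl}=\frac12\iint\operatorname{sgn}(y'-y)\,e^{-c|y'-y|}g_j(y)g_l(y')\,dy\,dy',\qquad (v_c)_j=\int e^{-cy}g_j(y)\,dy.$$
They satisfy
$$2A_{-c}-2A_c=v_cv_{-c}^T-v_{-c}v_c^T.\tag{6}$$
The identity $\operatorname{Pf}[b_ib'_l]_{i<l}=b_1b'_2b_3b'_4\cdots$ writes $w_c$ as a Pfaffian. De Bruijn's formula [14] then gives
$$S_c[g]=\operatorname{Pf}(2A_c)\quad(N\text{ even}),\qquad S_c[g]=\operatorname{Pf}\begin{pmatrix}2A_{\pm c}&v_c\\-v_c^T&0\end{pmatrix}\quad(N\text{ odd}).\tag{7}$$
By (6), both signs give the same value for odd $N$. We have proved our first result.

**Theorem 1.** *Let $N\ge1$ and $c,\theta\in\mathbb R$. As $\mathbf a\to0$, the law of $(M,\tau_M)$ converges in total variation to a law on $(\theta,\infty)\times(0,1)$. Its density $P_N$, and the distribution function $F_N$ of $M$, satisfy for every $\varepsilon$*
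$$F_N(m)+\varepsilon P_N(m,\tau)=\frac{S_c[f_j-E_\varepsilon f_j]}{S_c[f_j]}.\tag{8}$$
*Here $(f_j)$ is any basis of $\mathcal W_N$, for instance $f_j=\partial^jp_1$, and $S_c$ is the Pfaffian (7).*

As a check, take $N=2$ and $c=\theta=0$. Put $u_j=-\partial^{j+1}p_\tau(m)$ and $Q(m)=p_{1+\sigma}(m)\operatorname{erf}\big(m\sqrt{\sigma/(2+2\sigma)}\big)$. Then (8) gives
$$P_2=\sqrt\pi\,\Big\{u_1\big[4Q-2p_\sigma(0)\operatorname{erf}(m/\sqrt2)\big]-4u_0\big[Q'-p_\sigma(0)p_1(m)\big]\Big\},$$
which is the star formula of [1].

## III. Distribution of the position of the maximum for large $N$

### A. The limiting distribution

Fix $\varpi,\vartheta\in\mathbb R$ and set
$$\lambda=\sqrt2\,N^{1/6},\qquad h=N^{-1/3},\qquad c=\lambda\varpi,\qquad\theta=\lambda\vartheta,\qquad k=|\varpi|.$$
We use the variables $m=\sqrt{2N}+\mu/\lambda$ and $\tau=1-ht$. The limit is built from the functions
$$\mathrm{Ai}_t(z)=e^{-tz-2t^3/3}\mathrm{Ai}(z+t^2),\qquad \ell_t(z)=\mathrm{Ai}_t(z)+k\int_z^\infty \mathrm{Ai}_t,\qquad \Lambda(z)=\int_0^\infty e^{-kz'}\mathrm{Ai}(z-z')\,dz'.$$
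For $k=0$ the last one equals $1-\int_z^\infty\mathrm{Ai}$. Let $s(z)=\frac12\operatorname{sgn}(z)e^{-k|z|}$ if $k>0$, and $s(z)=\mathbf 1_{z>0}$ if $k=0$. The analogue of (2) is
$$\phi_\varepsilon(\xi,Y)=\mathbf 1_{Y\ge\mu}\,\ell_0(\xi+Y)+\mathbf 1_{Y<\mu}\,e^{2\vartheta(\mu-Y)}\ell_0(\xi+2\mu-Y)+\varepsilon\,(\ell_t'+\vartheta\ell_t)(\xi+\mu-2\vartheta t)\,\hat\eta(Y),$$
where
$$\hat\eta(Y)=\frac{2(\mu-Y)}{t}\,p_{2t}(\mu-Y-2\vartheta t)\,\mathbf 1_{Y<\mu}.$$
For $\xi,\xi'>0$ define
$$\begin{aligned}K_\varepsilon(\xi,\xi')=\frac{\partial}{\partial\xi'}\Big\{&\int\big[\phi_\varepsilon(\xi,Y)\Lambda(\xi'+Y)-\Lambda(\xi+Y)\phi_\varepsilon(\xi',Y)\big]dY\\&+\iint\phi_\varepsilon(\xi,Y)\,s(Y'-Y)\,\phi_\varepsilon(\xi',Y')\,dY\,dY'\Big\},\end{aligned}\tag{9}$$
$$V_\varepsilon(\xi)=2e^{k^3/3-k\xi}-\int e^{kY}\phi_\varepsilon(\xi,Y)\,dY.$$
Finally, let $\mathcal Z_\varepsilon\ge0$ be given by
$$\mathcal Z_\varepsilon^2=\begin{cases}\det(I-K_\varepsilon),&\varpi\ge0,\\[2pt] \tfrac12e^{-2k^3/3}\big[\det(I-K_\varepsilon-V_\varepsilon\otimes V_\varepsilon')-\det(I-K_\varepsilon)\big],&\varpi<0.\end{cases}\tag{10}$$
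The determinants are Fredholm series on $(0,\infty)$. The proof will show that they converge and that (10) is nonnegative for $\varepsilon\ge0$.

**Theorem 2.** *Fix $\varpi,\vartheta\in\mathbb R$, and let $c=\lambda\varpi$ and $\theta=\lambda\vartheta$. As $N\to\infty$, the density $\hat P_N$ of*
$$\big(\sqrt2\,N^{1/6}(M-\sqrt{2N}),\ N^{1/3}(1-\tau_M)\big)$$
*converges, pointwise and in $L^1(\mathbb R\times(0,\infty))$, to the probability density*
$$\mathcal P(\mu,t)=\mathcal Z_1(\mu,t)-\mathcal Z_0(\mu).$$
*The first marginal has distribution function $\mathcal Z_0$. Locally uniformly in $\mu$, one has $\mathcal P(\mu,t)\le Ct^{-1/2}e^{-t^3/6}$.*

Ordinary stars correspond to $\varpi=\vartheta=0$. The presentation of the density as a difference follows [3,5]. The rest of this section proves the theorem.

### B. From Pfaffians to determinants

As in the theory of orthogonal ensembles [15], we square the Pfaffian and use the fact that differentiation is tridiagonal in the Hermite basis. A rank one term will let us treat both parities of $N$ together.

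If $X$ is skew-symmetric, $\det(X+\beta vv^T)$ equals $\operatorname{Pf}(X)^2$ in even dimension. In odd dimension it equals $\beta$ times the squared Pfaffian of $X$ bordered by $v$. Put $\kappa=|c|$ and, for $\beta>0$,
$$B=A_\kappa+\beta v_\kappa v_\kappa^T,\qquad D=\det(B+v_{-\kappa}v_{-\kappa}^T)-\det B=\det\begin{pmatrix}B&v_{-\kappa}\\-v_{-\kappa}^T&0\end{pmatrix}.$$
Applying this remark in dimensions $N$ and $N+1$, together with (6) and (7), we find
$$\begin{aligned}N\text{ even}:&\quad\det B=2^{-N}S_\kappa^2,&D&=\beta\,2^{2-N}(S_{-\kappa}-S_\kappa)^2,\\ N\text{ odd}:&\quad\det B=\beta\,2^{1-N}S_\kappa^2,&D&=2^{1-N}S_{-\kappa}^2.\end{aligned}\tag{11}$$

Next we choose the basis. Let $\varphi_j$ be the orthonormal Hermite functions, and let $\mathcal I_\kappa g(y)=\int_0^\infty e^{-\kappa z}g(y+z)\,dz$. The following lemma is proved in Appendix A.

**Lemma 1.** *For $N\ge2$ and $\kappa\ge0$ there is $\gamma_\kappa>0$, with $N-1\le2\gamma_\kappa(\gamma_\kappa+\kappa)\le N$, such that*
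$$r_j=(\kappa-\partial)\varphi_j+\delta_{j,N-1}\big(\gamma_\kappa\varphi_{N-1}-\sqrt{N/2}\,\varphi_N\big),\qquad0\le j<N,$$
*is a basis of $\mathcal W_N$ with $\langle\varphi_j,\mathcal I_\kappa r_l\rangle=\delta_{jl}$. Moreover $\int e^{-\kappa y}r_j=\upsilon\,\delta_{j,N-1}$ with $\upsilon\ne0$, and $|\upsilon|\ge N^{1/4}/C$ if $\kappa=O(N^{1/6})$.*

It follows that
$$\langle r_j,\mathcal I_\kappa r_l\rangle=\langle r_j,\varphi_l\rangle=\kappa\delta_{jl}+\langle\varphi_j,\varphi_l'\rangle+\gamma_\kappa\delta_{j,N-1}\delta_{l,N-1}.\tag{12}$$
For $g_j=r_j$, the matrix $A_\kappa$ is the skew part of (12). We choose $\beta=\gamma_0/\upsilon^2$, which is bounded in $N$ and, by (12), equals $\frac12$ when $\kappa=0$. For $g_j=r_j$ the matrix $B$ is then
$$(B_0)_{jl}=\langle\varphi_j,\varphi_l'\rangle+\gamma_0\delta_{j,N-1}\delta_{l,N-1}.$$
This does not depend on $\kappa$. By Lemma 1 and (12) at $\kappa=0$, its inverse is
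$$G_{ji}=\langle\varphi_i,\mathcal I_0\varphi_j\rangle.$$

From now on $\varepsilon\ge0$, $E=E_{\varepsilon h/\lambda}$, and $B$ and $D$ are built from $g_j=r_j-Er_j$. By Theorem 1,
$$Z_\varepsilon:=\frac{S_c[r_j-Er_j]}{S_c[r_j]}=F_N(m)+\varepsilon\hat P_N(\mu,t)\ge0.\tag{13}$$
For $c\ge0$, Eq. (11) gives $Z_\varepsilon^2=\det(GB)$.

### C. Convergence of the determinants

Set $y=\sqrt{2N}+Y/\lambda$ and $\nu=2^{1/4}N^{-1/12}$, and write
$$\varphi_j(y)=\nu\Psi_j(Y),\qquad r_j(y)=\nu\lambda R_j(Y),\qquad\hat G=\sqrt{2N}\,G,\qquad\iota_j=\int\Psi_j\,dY.$$
In this subsection brackets and integral operators refer to the variable $Y$.

We identify the index $j$ with the interval of length $h$ centred at $\xi_j=h(N-j-\frac12)$. Vectors and matrices then become step functions on $(0,\infty)$, vanishing beyond $Nh$. Weak convergence will mean convergence of the integrals over bounded intervals. Constants may depend on $\varpi$, $\vartheta$ and a compact set containing $\mu$, and $N$ is large. The next two lemmas are proved in Appendices A and B.

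**Lemma 2.** *One has $|\iota_j|\le C(1+\xi_j)$ and $|\hat G_{ji}|\le C(1+\xi_j)(1+\xi_i)$. Moreover $\iota\to1$ weakly, and $\hat G_{j\,\cdot}\to\mathbf 1_{(\xi,\infty)}$ weakly whenever $\xi_j\to\xi>0$.*

**Lemma 3.** *(i) For every $L>0$ and all real $Y$,*
$$|\Psi_j(Y)|+|R_j(Y)|\le C_L(1+\xi_j+|Y|)^3e^{-L(\xi_j+Y)}.\tag{14}$$
*If $\xi_j\to\xi>0$, then $\Psi_j\to\mathrm{Ai}(\xi+\cdot)$ and $R_j\to(k-\partial)\mathrm{Ai}(\xi+\cdot)$ pointwise.*

*(ii) Let $\|g\|=\int e^{(k+3)|Y|}|g|\,dY$. For all $0<t<1/h$,*
$$\|E\Psi_j\|+\|ER_j\|\le C\big(1+\varepsilon\,t^{-1/2}e^{-t^3/6}\big)e^{-\xi_j}.\tag{15}$$
*For fixed $\mu,t,\varepsilon$ and $\xi_j\to\xi>0$, one has $ER_j\to-\partial_\xi\phi_\varepsilon(\xi,\cdot)$ in this norm. If $k=0$, also $E\Psi_j\to\phi_\varepsilon(\xi,\cdot)$.*

Write $GB=I-hK^N$. Then $\det(GB)$ is the Fredholm series of the step kernel $K^N$. We will show that, for some $\delta>0$,
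$$|K^N(\xi,\xi')|\le C(1+\xi)e^{-\delta\xi'}.\tag{16}$$
By Hadamard's inequality, the $n\times n$ minors are then at most $C^nn^{n/2}\prod_i(1+\xi_i)e^{-\delta\xi_i}$. So the determinants are bounded, and limits may be taken term by term and under the integrals.

**The case $\varpi=0$.** Here $\beta=\frac12$, so $B$ is the matrix of the bilinear form given by $\mathcal I_0$. Also $GB_0=I$ means $\sum_iG_{ji}r_i=\varphi_j$. Using $\nu^2/\lambda=h$ we get
$$K^N_{jl}=\langle E\Psi_j,\mathcal I_0R_l\rangle+\langle\iota_j-\mathcal I_0\Psi_j,ER_l\rangle-\langle E\Psi_j,\mathcal I_0ER_l\rangle .$$
By (14) with $L=2$, both $|\mathcal I_0\Psi_j|$ and $|\mathcal I_0R_j|$ are at most $Ce^{-\xi_j+3|Y|}$. With (15) and Lemma 2 this gives (16).

If $\iota_j$ is replaced by $1$, the kernel converges pointwise to (9) by Lemma 3. The vector $\iota$ itself converges only weakly, but it enters through a term of rank one. Each minor is therefore the minor without that term, plus $\sum_i\iota(\xi_i)$ times determinants which do not contain $\iota$. These determinants converge pointwise and are exponentially dominated, so weak convergence suffices. Hence $Z_\varepsilon^2\to\det(I-K_\varepsilon)$.

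**The case $\varpi>0$.** Let $\mathsf sg(Y)=\int s(Y'-Y)g(Y')\,dY'$. Then $B=B_0-\nu^2\Delta$, where
$$\Delta_{il}=\langle ER_i,\mathsf sR_l\rangle-\langle\mathsf sR_i,ER_l\rangle-\langle ER_i,\mathsf sER_l\rangle+\Delta'_{il}$$
and $\Delta'$ comes from $\beta v_\kappa v_\kappa^T$. Explicitly,
$$\nu^2\Delta'_{il}=\beta\,(\upsilon\,\delta_{i,N-1}d_l+\upsilon\,d_i\delta_{l,N-1}-d_id_l),\qquad d_l=\nu\,e^{-2kN^{2/3}}\!\int e^{-kY}ER_l\,dY.$$
Since $\beta\le C$ and $\beta|\upsilon|=\sqrt{\beta\gamma_0}\le CN^{1/4}$, Eq. (15) gives $\Delta'_{il}=o(1)\,e^{-\xi_i-\xi_l}$.

Put $\delta=\min(1,k/4)$. By (14) with $L=k/2$ we have $|\mathsf sR_l|\le Ce^{-\delta\xi_l+k|Y|}$, and hence $|\Delta_{il}|\le Ce^{-\delta(\xi_i+\xi_l)}$. Since $(k+\partial)\Lambda=\mathrm{Ai}$,
$$\mathsf s(k-\partial)\mathrm{Ai}=\tfrac12\big[\mathrm{Ai}-(k-\partial)\Lambda\big]=\Lambda'.$$
Dominated convergence gives $\mathsf sR_l\to\Lambda'(\xi'+\cdot)$ when $\xi_l\to\xi'>0$. Therefore $\Delta\to-\partial_\xi K_\varepsilon$ pointwise.

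Now $K^N_{jl}=h\sum_i\hat G_{ji}\Delta_{il}$. By Lemma 2 it satisfies (16). It converges to the integral of $-\partial_\xi K_\varepsilon$ from $\xi$ to infinity, which is $K_\varepsilon(\xi,\xi')$. Again $Z_\varepsilon^2\to\det(I-K_\varepsilon)$.

**The case $\varpi<0$.** The matrix $B$ is the same as in the previous case. In addition $v_{-\kappa}=\nu e^{2kN^{2/3}}\hat v$, where
$$\hat v_l=\int e^{kY}(R_l-ER_l)\,dY.$$
Use (14) with $L=k/2$ for $Y<0$ and with $L=2k$ for $Y>0$. Together with (15) this gives $|\hat v_l|\le Ce^{-\delta\xi_l}$. Since $\int e^{kY}\mathrm{Ai}(Y)\,dY=e^{k^3/3}$, we get $\hat v\to-V_\varepsilon'$, and then $h\hat G\hat v\to V_\varepsilon$ by Lemma 2. As $D$ is linear in the rank one matrix $v_{-\kappa}v_{-\kappa}^T$,
$$e^{-4kN^{2/3}}\frac{D}{\det B_0}\longrightarrow\det(I-K_\varepsilon-V_\varepsilon\otimes V'_\varepsilon)-\det(I-K_\varepsilon).\tag{17}$$
Let $D_0$ be the value of $D$ when $E$ is replaced by $0$. For $D_0$ the limit in (17) is $2e^{2k^3/3}$, so $D/D_0$ tends to the second line of (10).

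For odd $N$, Eq. (11) gives $D/D_0=Z_\varepsilon^2$. For even $N$ it gives
$$\frac D{D_0}=\Big(\frac{Z_\varepsilon-\rho Z_\varepsilon^+}{1-\rho}\Big)^2,\qquad 4\beta\,(\rho^{-1}-1)^2=\frac{D_0}{\det B_0},$$
where $\rho=S_\kappa[r]/S_{-\kappa}[r]>0$ and $Z^+_\varepsilon$ is (13) for $c=+\kappa$. The second identity, (17) and $\beta\le C$ force $\rho\to0$. Since $Z_\varepsilon^+$ is bounded, $Z_\varepsilon^2$ has the same limit as $D/D_0$.

In all three cases $Z_\varepsilon\ge0$, so $Z_\varepsilon\to\mathcal Z_\varepsilon$. By (13), $F_N\to\mathcal Z_0$ and $\hat P_N\to\mathcal P$ pointwise.

### D. Normalization

The bounds above depend on $(\varepsilon,t)$ only through the prefactor in (15). Taking $\varepsilon=t^{1/2}e^{t^3/6}$ therefore gives $Z_\varepsilon\le C$ uniformly in $t$. By (13),
$$\hat P_N(\mu,t)\le C\,t^{-1/2}e^{-t^3/6}.$$
This proves the bound in Theorem 2. By dominated convergence it also gives
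$$\int_{\mu_1}^{\mu_2}\!\int_0^\infty\mathcal P\,dt\,d\mu=\mathcal Z_0(\mu_2)-\mathcal Z_0(\mu_1).$$

As $\mu\to+\infty$, the decay of the Airy function gives $\|\phi_0(\xi,\cdot)\|+\|\partial_\xi\phi_0(\xi,\cdot)\|\le Ce^{-\mu-\xi}$. Hence $K_0$ obeys (16) with a constant tending to zero. When $k>0$, $V_0$ and $V_0'$ also tend to their values at $\phi_0=0$, with exponential domination. So $\mathcal Z_0\to1$.

As $\mu\to-\infty$, we have $\mathcal Z_0\to0$ by Appendix C. Thus $\mathcal P$ has total mass one, and Scheffé's lemma gives the convergence in $L^1$. This proves Theorem 2. ∎

## IV. Conclusion

We have extended the star formula of Rambeau and Schehr from two walkers to any number of walkers, with drifts alternating between two arbitrary values. For drifts proportional to $N^{1/6}$, the maximum is reached at a distance of order $N^{-1/3}$ from the final time, and the joint law converges in total variation to the explicit density $\mathcal P$.

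We expect $\mathcal P$ to be the joint density of the maximum, and of its position, of $\mathcal A(t)-t^2+2\vartheta t$ over $t\ge0$, where $\mathcal A$ is the top curve of the half-space Airy line ensemble with parameter $\varpi$ [9]. It would then be the half-space analogue of the polymer end-point law of [3]. This identification is not proved here.

## Appendix A: Identities for Hermite functions

Put $I_n=\int\varphi_n$. The generating function
$$\sum_nH_n(y)e^{-y^2/2}\frac{z^n}{n!}=\sqrt{2\pi}\,e^{z^2}p_1(y-2z)\tag{A1}$$
gives $\langle\varphi_0,\varphi_n(\cdot+z)\rangle=(2^nn!)^{-1/2}z^ne^{-z^2/4}$. Hence
$$q_n(\kappa):=\langle\varphi_0,\mathcal I_\kappa\varphi_n\rangle=(2^nn!)^{-1/2}\int_0^\infty z^ne^{-\kappa z-z^2/4}\,dz.\tag{A2}$$

**Proof of Lemma 1.** Set $\gamma_\kappa=\sqrt{N/2}\,q_N(\kappa)/q_{N-1}(\kappa)$ and $\omega=\gamma_\kappa\varphi_{N-1}-\sqrt{N/2}\,\varphi_N$. The relation $\varphi_n'=\sqrt{n/2}\,\varphi_{n-1}-\sqrt{(n+1)/2}\,\varphi_{n+1}$ shows that $r_j\in\mathcal W_N$.

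Since $\mathcal I_\kappa$ inverts $\kappa-\partial$, biorthogonality amounts to $\mathcal I_\kappa\omega\perp\mathcal W_N$. This space is spanned by $\varphi_0$ and the functions $(\kappa+\partial)\varphi_j$, $j\le N-2$. Orthogonality to $\varphi_0$ is the definition of $\gamma_\kappa$. For the others, $\langle(\kappa+\partial)\varphi_j,\mathcal I_\kappa\omega\rangle=\langle\varphi_j,\omega\rangle=0$.

By (A2), $2\gamma_\kappa=\mathbb Ez$ for the density proportional to $z^{N-1}e^{-\kappa z-z^2/4}$ on $(0,\infty)$. Integration by parts gives
$$N=\kappa\,\mathbb Ez+\tfrac12\mathbb Ez^2,\qquad(N-1)\,\mathbb Ez^{-1}=\kappa+\tfrac12\mathbb Ez.$$
Jensen's inequality yields the two bounds on $\gamma_\kappa$. In particular $\gamma_\kappa=\sqrt{N/2}+O(\kappa+1)$.

Finally $\int e^{-\kappa y}(\kappa-\partial)\varphi_j=0$, so $\upsilon=\int e^{-\kappa y}\omega$. Integrating (A1) against $e^{-\kappa y}$ gives $\sqrt{2\pi}\,e^{\kappa^2/2+z^2-2\kappa z}$, which shows that $(-1)^n\int e^{-\kappa y}\varphi_n\ge I_n\ge0$. Thus
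$$|\upsilon|\ge\gamma_\kappa I_{N-1}+\sqrt{N/2}\,I_N.$$
For even $n$, $I_n$ is of order $(n+1)^{-1/4}$ by the next proof, and the bound on $\upsilon$ follows. ∎

**Proof of Lemma 2.** Let $\chi_j=(2N)^{1/4}q_j(0)/I_0$. By (A2) and the duplication formula,
$$\chi_j^2=\sqrt{N/2}\;\frac{\Gamma(\frac{j+1}2)}{\Gamma(\frac j2+1)}.$$
So $\chi_j\le C(N/(j+1))^{1/4}\le C(1+\xi_j)$, and $\chi_j\to1$ uniformly for bounded $\xi_j$.

By parity, $I_j=0$ for odd $j$ and $q_j(0)=\frac12I_0I_j$ for even $j$. Hence $\iota_j=(2N)^{1/4}I_j=(1+(-1)^j)\chi_j$.

For $i\le j$, the function $\varphi_i-(I_i/I_0)\varphi_0$ is the derivative of an element of $\mathcal W_i$, which is orthogonal to $\varphi_j$. So $G_{ji}=I_iq_j(0)/I_0$. Using also $G_{ji}+G_{ij}=I_iI_j$, we find
$$\hat G_{ji}=\chi_j\chi_i\times\begin{cases}1+(-1)^i,&i\le j,\\(-1)^i\,(1+(-1)^j),&i>j.\end{cases}$$
The factor $(-1)^i$ tends weakly to zero, and $i\le j$ means $\xi_i\ge\xi_j$. The lemma follows. ∎

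## Appendix B: Proof of Lemma 3

We use two classical facts [16]. First, $\sup|\varphi_n|\le C(n+1)^{-1/12}$. Second, locally uniformly in $z$,
$$2^{-1/4}n^{1/12}\varphi_n\big(\sqrt{2n+1}+2^{-1/2}n^{-1/6}z\big)\to\mathrm{Ai}(z).$$
They give $\sup|\Psi_j|\le C(1+\xi_j)$ and the locally uniform convergence $\Psi_j\to\mathrm{Ai}(\xi+\cdot)$.

**Part (i).** The Hermite equation reads
$$\Psi_j''=(\xi_j+Y+Y^2/\lambda^4)\Psi_j.$$
Its coefficient is at least $L^2$ when $\xi_j+Y\ge L^2$, and $\Psi_j$ vanishes at infinity. The maximum principle gives
$$|\Psi_j(Y)|\le e^{L^3-L(\xi_j+Y)}\sup|\Psi_j|$$
on that half-line, and the same bound is trivial elsewhere.

The equation, together with $|\Psi_j'(Y)|\le\sup_{[Y,Y+1]}2|\Psi_j|+\sup_{[Y,Y+1]}|\Psi_j''|$, extends the bound (14) to $\Psi_j'$ and $\Psi_j''$. It extends the locally uniform convergence as well. This settles $R_j=(k-\partial)\Psi_j$ for $j<N-1$.

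For the last index, $r_{N-1}=(\kappa+\gamma_\kappa-\frac y2-\frac12\partial)\varphi_{N-1}$. The operator $y+\tau\partial$ preserves solutions of the heat equation, so
$$R_{N-1}^{(\tau)}=\Big(b_N-\frac Y{2\lambda^2}-\frac\tau2\,\partial_Y\Big)\Psi_{N-1}^{(\tau)},\qquad b_N=\frac{\kappa+\gamma_\kappa-\sqrt{N/2}}\lambda=O(1).\tag{B1}$$
Taking $\tau=1$ completes the proof of (14).

**Part (ii).** Since $h\lambda^2=2$, in the variable $Y$ the operator $E$ reads
$$Eg=\mathbf 1_{Y\ge\mu}\,g(Y)+\mathbf 1_{Y<\mu}\,e^{2\vartheta(\mu-Y)}g(2\mu-Y)+\varepsilon\,\big[(\partial_Y+\vartheta)g^{(\tau)}\big](\mu-2\vartheta t)\,\hat\eta(Y).$$
The first two terms involve $g$ only on $[\mu,\infty)$. They are controlled by (14) with $L$ large and by dominated convergence. Also $\|\hat\eta\|\le Ct^{-1/2}e^{Ct}$. It remains to treat the coefficient of $\hat\eta$.

Replacing $p_1$ by $p_\tau$ in (A1) gives the following formula (compare [8]):
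$$\Psi_j^{(\tau)}(Y)=\tau^{-1/2}e^{\Theta}\,\Psi_j(W),\qquad\Theta=j\operatorname{artanh}\sigma-\frac{\sigma y^2}{2(1-\sigma^2)},\qquad W=\lambda\Big(\frac y{\sqrt{1-\sigma^2}}-\sqrt{2N}\Big).$$
For fixed $t$ we have $\Theta\to-t(\xi+Y)-\frac23t^3$ and $W\to Y+t^2$. So $\Psi_j^{(\tau)}\to\mathrm{Ai}_t(\xi+\cdot)$, together with its first two derivatives. This gives the stated limits.

For the uniform bound take $Y=\mu-2\vartheta t$. Then $|Y|\le C(1+t)\le CN^{1/3}$, so $0<y\le2\sqrt N$ and $W\ge Y$. We have $y^2/2\ge N+Y/h$, and a power series expansion shows that
$$\frac\sigma{1-\sigma^2}-\operatorname{artanh}\sigma\ge\frac23\,\frac{\sigma^3}{1-\sigma^2}.$$
Hence $\Theta\le-(\frac23t^3+tY)/(1-\sigma^2)$.

By part (i) with $L=2$, the values at $W$ of $\Psi_j$ and of its first two derivatives are at most $Ce^{-\xi_j+Ct}$. Each derivative in $Y$ costs at most a factor $C(1+t)/\tau$. For $g=\Psi_j$ and $g=R_j$, including (B1), the coefficient of $\varepsilon\hat\eta$ is therefore at most
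$$C\,\tau^{-5/2}\,e^{-\xi_j+Ct}\exp\Big(-\frac{\frac23t^3+tY}{1-\sigma^2}\Big).$$
Choose $t_0\ge1$ such that $\frac23t^3+tY\ge\frac12t^3$ for $t\ge t_0$. For such $t$ the last exponential is at most $e^{-t^3/4}e^{-1/(8\tau)}$, because $1-\sigma^2\le\min(1,2\tau)$. For $t\le t_0$ we have $\tau\ge\frac12$. In both cases the coefficient is at most $Ce^{-\xi_j-t^3/5}$, and (15) follows. ∎

## Appendix C: The lower tail of the maximum

We have $M\ge x_N(1)$. In the limit $\mathbf a\to0$ the end-points have density proportional to
$$w_c(\mathbf y)\prod_{i<l}(y_l-y_i)\;e^{-|\mathbf y|^2/2}.\tag{C1}$$
It suffices to show that $\lambda(y_N-\sqrt{2N})$ is tight from below.

Let $N=2n+1$. We integrate out alternate points, as in the decimation identities of Forrester and Rains [17]. Write (C1) as $w_c$ times a determinant, in the basis formed by $\varphi_0$ and the functions $(c-\partial)\varphi_j$, $j<2n$. Integrate over $y_1,y_3,\dots,y_N$, each of which carries the weight $e^{-cy}$.

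After adding columns, the ranges of integration become $\mathbb R$ and the half-lines $(y_{2i},\infty)$. Since $e^{-cy}(c-\partial)\varphi_j=-\partial(e^{-cy}\varphi_j)$, the column of integrals over $\mathbb R$ has a single nonzero entry. The points $z_i=y_{2i}$ thus have density proportional to
$$\det[\varphi_j(z_i),\varphi_j'(z_i)]\ \propto\ \prod_{i<l}(z_l-z_i)^4\,e^{-|\mathbf z|^2},$$
whatever the value of $c$. This is the Gaussian symplectic ensemble, for which $n^{1/6}(z_n-\sqrt{4n})$ converges in law [15]. As $y_N\ge z_n$, the claim holds for odd $N$, uniformly in $c$.

Let $N$ be even and condition on $y_1$. The other points have the density (C1) for $N-1$ points, multiplied by the increasing function $\prod_{l\ge2}(y_l-y_1)_+$. The density (C1) is log-supermodular on the lattice of ordered vectors. By the FKG inequality [18], $y_N$ stochastically dominates the top point of the system with $N-1$ points. This reduces the claim to the odd case. ∎
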